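\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{Cor}{Corollary}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Local-Global Max-Flow Min-Cut theorem for teleportation flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teleportation turns a network of maximally entangled states into a flow problem with a multiplicative conservation law. Yu (arXiv:2110.00905) proved that this flow attains the quantum min-cut for infinitely many $n$, once an ancilla of dimension $n$ is attached to every edge. In this paper, we ask which $n$ these are, and we answer with a local-global principle. Every network determines a computable finite set $\cB$ such that each large $n$ attaining the min-cut is a multiple of an element of $\cB$, and all but $O(x/(\log x)^{\delta})$ of these multiples up to $x$ do attain it. In particular, the successful dimensions have a positive rational density, although they need not be eventually periodic. The exponent $\delta$ can be taken inverse polynomial in the number of edges, and an absolute constant for planar networks. Networks built from graphs of large girth show that no absolute constant works in general. The proof extends the Maier--Tenenbaum theorem on close divisors from the real line to the cycle space of a graph.
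\end{abstract}

\section{Introduction}

A classical network can always be used at the rate of its smallest cut, and integer capacities admit an optimal flow in integers \cite{FF}. In a network of entangled states the capacities are dimensions, which multiply instead of adding. Integrality then becomes a question about factorization.

The quantum max-flow min-cut problem goes back to Calegari et al.\ \cite{CFW}, who compared the rank of a tensor network with its min-cut. Cui et al.\ \cite{CFS} showed that the two agree when the tensors are chosen independently and all capacities are powers of one integer, and that they can differ otherwise. Hastings \cite{Has} proved an asymptotic equality for identical tensors, and Gesmundo et al.\ \cite{GLS} computed the rank on the bridge graph for a wide range of capacities. Cui, Ji, Yu and Zeng \cite{CJYZ} used teleportation to study a four-vertex network whose capacities are all multiplied by an ancilla dimension $n$. Yu \cite{Yu} formalized teleportation on a general network as an integer flow with multiplicative conservation, and proved that this flow attains the min-cut for infinitely many $n$. Call such $n$ \emph{good}. Yu's construction gives the large multiples of one modulus, and we know of no further work on the set of good $n$.

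This paper asks what that set is. A small example shows that congruences alone do not decide it. Join the source to a relay by two edges of capacity $3$, and the relay to the sink by edges of capacities $2$ and $5$. Then $n$ is good exactly when $3n$ has two divisors whose ratio lies in $[3/2,5/3]$. No prime above $5$ is good, and yet we will see that almost every integer is.

For a general network, we separate the divisibility constraints on a flow from its size constraints. We call $n$ \emph{admissible} if the two kinds of constraints can be met by two different flows that agree on the saturated edges. Our main result, Theorem~\ref{main}, says that the admissible integers are the multiples of a computable finite set, that every large good integer is admissible, and that only $O(x/(\log x)^\delta)$ admissible integers up to $x$ are not good. Thus the good integers have a rational density. One can take $\delta$ inverse polynomial in the number of edges, and independent of the network in the planar case. We also show that every nonempty finite set of squarefree moduli occurs, and that the dependence of $\delta$ on the network cannot be removed in general. These results concern Yu's flow. A dimension that is not good may still attain the min-cut in the sense of tensor network rank.

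The closest result in number theory is the theorem of Maier and Tenenbaum \cite{MT}, conjectured by Erd\H{o}s, that almost all integers have two divisors with ratio in $(1,2)$. Stef \cite{Stef} bounded the number of exceptions by $x\exp(-\Omega(\sqrt{\log\log x}))$; see \cite[(8)]{Ten}. Ford, Green and Koukoulopoulos \cite{FGK} studied larger clusters of divisors through flags of subspaces, and \cite{HZ,MS} continue that work. Here we must hit a prescribed open set in a cycle space, while each prime contributes at most one unit to each edge. We prove the estimates for this directly. From \cite{MT} we take three ideas: measuring the spread of signed sums by a second moment, completing a sum with two new primes, and using successive ranges of primes. The use of flags, and the count by a greedy basis in Theorem~\ref{girth}, follow \cite{FGK}.

In Section~\ref{prelim}, we fix definitions and recall the results that we use. In Section~\ref{lg}, we describe the admissible integers, prove a statement on divisors and cycle spaces, and deduce the main theorem. In Section~\ref{sharp}, we construct networks showing that its form cannot be simplified. Section~\ref{op} gives the consequences for teleportation protocols.

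\section{Preliminaries and Notations}\label{prelim}

In this section, we recall classical and quantum flows, and the standard model for the prime factors of a random integer. The letter $p$ denotes a prime, and $v_p$ is the $p$-adic valuation. Norms are maximum norms. Operations on functions of edges are performed edge by edge.

\subsection{Classical flows}

Graphs are finite and may have parallel edges. Each edge has a reference orientation, and a negative value means flow against it. For a set $Y$ of vertices, $\partial Y$ is the set of edges with exactly one end in $Y$. Given distinct vertices $s$ and $t$, a \emph{cut} is a set $\partial Y$ with $s\in Y$ and $t\notin Y$.

\begin{dfn}
An additive flow of value $\nu$ is a real function on the edges whose net outflow is $\nu$ at $s$, $-\nu$ at $t$, and $0$ elsewhere. A circulation has net outflow $0$ everywhere. The circulations on a graph $\Gamma$ form its cycle space $Z(\Gamma)$, whose dimension is the cycle rank. A flow or circulation is called unit if its values lie in $\{0,\pm1\}$.
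\end{dfn}

\begin{thm}[\cite{FF,Hof}]\label{classical}
(a) If every cut has at least $c$ edges, where $c\in\mathbb{N}$, then there is a unit flow of value $c$.

(b) Given integers $l_e\le u_e$, there is an integer circulation $z$ with $l\le z\le u$ if and only if, for every vertex set $Y$, the sum of $l$ over the edges entering $Y$ is at most the sum of $u$ over the edges leaving $Y$.
\end{thm}

\subsection{Quantum flows and min cut}

A network $\cN=(G,d,s,t)$ consists of a connected loopless graph $G=(V,E)$, distinct vertices $s,t$, and integer capacities $d_e\ge2$. The ends of $e$ share a maximally entangled state of dimension $d_e$. Attaching an ancilla of dimension $n$ to every edge gives $n\cN=(G,nd,s,t)$. The quantum min-cut $QMC(\cN)$ is the minimum of $D_C=\prod_{e\in C}d_e$ over all cuts $C$.

A \emph{multiplicative flow} of value $\nu$ is a positive function $f$ such that $\log f$ is an additive flow of value $\log\nu$. If $f$ is rational, then each $v_p(f)$ is an integer additive flow of value $v_p(\nu)$. For a positive fraction $a/b$ in lowest terms, put $\den(a/b)=b$ and $\hgt(a/b)=ab$. This height is submultiplicative and invariant under inversion, and
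\begin{equation}\label{height}
\hgt(\xi)=\den(\xi)^2\,\xi .
\end{equation}

\begin{dfn}
A quantum flow is a rational multiplicative flow $f$ with $\hgt(f_e)\le d_e$ for all $e$. Its largest possible value is $QMF(\cN)$. A positive integer $n$ is good if $QMF(n\cN)=QMC(n\cN)$.
\end{dfn}

This is the flow of \cite{Yu}, where an edge carries one positive integer in each direction and their product is at most $d_e$. Our $f_e$ is the quotient of those two integers. Always $QMF\le QMC$. Subdividing an edge into two edges of the same capacity changes neither quantity for any $n\cN$, so all our examples can be made simple graphs.

\begin{thm}[\cite{Yu}]\label{yu}
Every network has infinitely many good integers.
\end{thm}

Let $c$ be the least number of edges in a cut. Call a cut \emph{thin} if it has $c$ edges, and let $D$ be the minimum of $D_C$ over thin cuts. Then
\[
QMC(n\cN)=n^cD\qquad(n\ge D).
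\]
Let $K$ be the set of edges that lie in some thin cut. A unit flow of value $c$ crosses every edge of a thin cut from the side of $s$ to the side of $t$. We may therefore orient $K$ so that all thin cuts point forward, and every unit flow of value $c$ then equals $1$ on $K$.

\begin{dfn}
The core $H$ of $\cN$ is obtained from $G$ by contracting all edges outside $K$.
\end{dfn}

Thin cuts remain cuts of $H$. A flow on $G$ restricts to a flow on $H$ of the same value. In particular, the constant $n$ is a multiplicative flow of value $n^c$ on $H$.

\begin{dfn}\label{witness}
A witness for $n$ is a pair $(r,g)$ of multiplicative flows of value $D$ on $H$, with $r$ rational and $g$ real, such that for every $e\in K$, writing $q_e=\den(nr_e)$,
\[
q_e^2\,g_e\le d_e,\qquad\text{and}\qquad g_e=r_e\ \text{ if equality holds.}
\]
The edges where equality holds are saturated. An integer is admissible if it has a witness.
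\end{dfn}

In view of \eqref{height}, this is the capacity constraint of $n\cN$, with the denominator taken from $nr$ and the size taken from $ng$.

\subsection{Prime factors of a random integer}

We use the fundamental lemma of Kubilius and a sharp form of Mertens' formula.

\begin{thm}\label{primes}
(a) \textup{(\cite[Chapter 3]{Ell}; see \cite[Section 1.5.2]{Arr})} Let $n$ be a uniformly random integer in $[1,x]$, and let $u\ge1$. The family of indicators of $p\mid n$, for $p\le x^{1/u}$, is within total variation distance $O(u^{-u/8}+x^{-1/15})$ of a family of independent indicators with means $1/p$.

(b) \textup{(\cite{RS})} With $\gamma_0$ denoting Euler's constant,
\[
\lambda(p):=\exp(-\gamma_0)\prod_{p'\le p}(1-1/p')^{-1}=\log p+O(1/\log p).
\]
\end{thm}

Let $\mathcal{A}$ be the Poisson process on $(0,\infty)$ with intensity $da/a$. The intervals
\[
I_p=\big((1-1/p)\lambda(p),\ \lambda(p)\big]
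\]
partition $(\exp(-\gamma_0),\infty)$. They meet $\mathcal{A}$ independently, with probabilities $1/p$, and every $a\in I_p$ satisfies $a=\log p+O(1/\log p)$. This is a variant of the coupling in \cite{Arr}.

\section{Local-global max-flow min-cut theorem}\label{lg}

We begin with the necessary condition.

\begin{lem}\label{necessary}
Every good $n\ge D$ is admissible.
\end{lem}
\begin{proof}
Let $f$ be a quantum flow of $n\cN$ of value $n^cD$, and put $r=g=f|_K/n$. This has value $D$, and \eqref{height} gives $q_e^2g_e=\hgt(f_e)/n\le d_e$.
\end{proof}

Admissibility is a congruence condition.

\begin{lem}\label{finite}
There is a nonempty finite set $\cB$, computable from $\cN$, such that $n$ is admissible if and only if it is a multiple of an element of $\cB$.
\end{lem}
\begin{proof}
Let $(r,g)$ be a witness for $n$, with denominators $q_e$ and set $F$ of saturated edges. Definition~\ref{witness} gives the following rule. If $r'$ is a rational multiplicative flow of value $D$ that agrees with $r$ on $F$, and $\den(n'r'_e)$ divides $q_e$ for all $e$, then $(r',g)$ is a witness for $n'$. Taking $r'=r$ shows that every multiple of $n$ is admissible.

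We next find an admissible divisor of $n$ of bounded size. Put $\Pi=\prod_{e\in E}d_e$. On a thin cut $C$ we have $\prod_{e\in C}g_e=D$, so $\prod_{e\in C}q_e^2\le\Pi$. Hence
\[
R:=D\prod_{e\in K}d_eq_e^2\le\Pi^{|E|+2}.
\]
Choose a spanning tree in each component of $H-F$. Multiplying $r$ by rational numbers around the fundamental cycles, we obtain a flow $r'$ of value $D$ that agrees with $r$ on $F$ and equals $1$ on the non-tree edges of $H-F$. For a tree edge $e$, apply conservation to the vertex set of one of the two subtrees that $e$ separates. This writes $r'_e$ as a product of $D$ and the numbers $r_{e'}=d_{e'}/q_{e'}^2$, $e'\in F$, with exponents in $\{0,\pm1\}$. Thus $Rr'_e$ is an integer for every $e\in K$.

Let $m=\gcd(n,R)$, and define $r''$ prime by prime:
\[
v_p(r'')=\begin{cases}v_p(r)&\text{if }v_p(n)\le v_p(R),\\ v_p(r')&\text{otherwise.}\end{cases}
\]
Then $r''$ has value $D$, it agrees with $r$ on $F$, and $\den(mr''_e)$ divides $q_e$. By the rule above, $m$ is admissible. We may therefore take for $\cB$ the admissible integers up to $\Pi^{|E|+2}$. This set is nonempty by Theorem~\ref{yu} and Lemma~\ref{necessary}.

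Finally, admissibility of a given $n$ is decidable. The $q_e$ are at most $\Pi$, and the numerators of the $nr_e$ on a thin cut $C$ have product $n^cD\prod_{e\in C}q_e$. This leaves an explicit finite list of candidates for $r$. For each, the existence of $g$ is a system of polynomial equations and inequalities with rational coefficients, which is decidable by Tarski's theorem.
\end{proof}

A flow on the core can be carried through the contracted edges as soon as $n$ has several large factors.

\begin{lem}\label{lift}
Let $n\ge D$, and let $\rho$ be a rational multiplicative flow of value $D$ on $H$ with $\hgt(n\rho_e)\le nd_e$ for all $e\in K$. Suppose that $n$ is divisible by a product of $|E|$ integers, each at least $L=\prod_{e\in K}\hgt(\rho_e)$. Then $n$ is good.
\end{lem}
\begin{proof}
Write $n=n_0\prod_{e\notin K}n_e$ with integers $n_0\ge1$ and $n_e\ge L$. Let $h^0$ be a unit flow of value $c$ on $G$. For $e\notin K$, every cut of $G-e$ has at least $c$ edges, so there is a unit flow $h^e$ of value $c$ that vanishes on $e$. The multiplicative flow
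\[
b=n_0^{\,h^0}\prod_{e\notin K}n_e^{\,h^e}
\]
has value $n^c$. It equals $n$ on $K$, and $\hgt(b_e)\le n/n_e$ for $e\notin K$.

Choose a rooted spanning tree in each component of $(V,E\setminus K)$, with root $s$ or $t$ if the component contains one. Extend $\rho$ by $1$ on the non-tree edges of these components, and solve the conservation equations from the leaves to the roots. Conservation at a root other than $s,t$ follows from conservation on $H$. The result is a flow $\tilde\rho$ of value $D$ on $G$. Each new value is a product of the $\rho_e$ with exponents in $\{0,\pm1\}$, so its height is at most $L$. Therefore $b\tilde\rho$ is a quantum flow of $n\cN$ of value $n^cD$.
\end{proof}

It remains to move $r$ close to $g$ by sending prime factors of $n$ around cycles. A prime that divides $n$ only once can be sent along a unit circulation without creating a denominator. The next definition organizes this into rounds, each of which controls many coordinates at once.

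\begin{dfn}
A peeling of $\Gamma$ of length $\ell$ is a chain of subspaces $Z(\Gamma)=Z_0\supset Z_1\supset\dots\supset Z_\ell=0$, together with linear maps $\pi_i:Z_{i-1}\to\mathbb{R}^{k_i}$ with kernel $Z_i$, such that every vector of $\{0,\pm1\}^{k_i}$ is the image of a unit circulation in $Z_{i-1}$.
\end{dfn}

A forest has a peeling of length $0$. For other graphs we use the covering radius of the binary cut space, a quantity studied by Sol\'e and Zaslavsky \cite{SZ}.

\begin{lem}\label{peel}
A loopless graph $\Gamma$ of cycle rank $k\ge1$ has a peeling of length at most $1+\log_{6/5}k$. If $\Gamma$ is planar, it has one of length at most $4$.
\end{lem}
\begin{proof}
The sets $\partial Y$ form a subspace of $\mathbb{F}_2^{E(\Gamma)}$ with $2^k$ cosets. We claim that single edges represent at most $3k$ nonzero cosets. Repeatedly delete vertices of degree at most $1$, and then suppress vertices of degree $2$. Deleted edges are bridges and lie in the zero coset, and edges that are merged lie in a common coset. The resulting graph has cycle rank $k$, and each component is a single loop or has minimum degree at least $3$. So it has at most $3k$ edges, as claimed.

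The binary entropy of $1/18$ is less than $0.31$, and hence
\[
\sum_{i\le k/6}\binom{3k}{i}\le2^{0.93k}<2^k .
\]
Some coset therefore has a smallest member $X$ with $|X|>k/6$. Comparing $X$ with $X\triangle\partial Y$ gives
\[
|\partial Y\cap X|\le|\partial Y\setminus X|\qquad\text{for every }Y.
\]
Prescribe any values in $\{0,\pm1\}$ on $X$, and allow $[-1,1]$ on the other edges. The last inequality implies the condition of Theorem~\ref{classical}(b), so the prescribed values extend to a unit circulation. Let $\pi_1$ be restriction to $X$. It is onto, and its kernel is $Z(\Gamma-X)$, of dimension $k-|X|<5k/6$. Repeating with $\Gamma-X$ proves the first statement.

If $\Gamma$ is planar, embed each block that contains a cycle separately. The boundaries of the bounded faces are cycles, and together they form a basis of $Z(\Gamma)$. By the four color theorem \cite{AH}, they split into four classes, each consisting of edge-disjoint cycles. Let $Z_i$ be the span of the classes after the $i$-th, and let $\pi_i$ read the coefficients of the $i$-th class.
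\end{proof}

A \emph{signed sum} of some numbers is a linear combination of them with coefficients in $\{0,\pm1\}$. The following estimate controls one coordinate in one round. It must be uniform in the position of the target, because that position depends on the earlier rounds.

\begin{lem}\label{hit}
Let $1\le y_0\le y$, and let $I\subset[-y_0,y_0]$ be an open interval of length $\eta>0$. The probability that no signed sum of the points of $\mathcal{A}\cap(y_0,y]$ lies in $I$ is $O_\eta(y_0\,y^{-1/1000})$.
\end{lem}
\begin{proof}
Let $a_1<a_2<\cdots$ be the points of $\mathcal{A}$ above $y_0$. Define even probability densities by
\[
\phi_0=\frac{1_I+1_{-I}}{2\eta},\qquad
\phi_j(u)=\frac{\phi_{j-1}(u-a_j)+\phi_{j-1}(u)+\phi_{j-1}(u+a_j)}{3}.
\]
Let $\mathcal{E}_j$ be the event $\phi_j(0)=0$. It says that no signed sum of $a_1,\dots,a_j$ lies in $I$. Put
\[
Q_j=\int\phi_j^2,\qquad \sigma_j^2=\int u^2\phi_j(u)\,du,\qquad W_j=Q_j+\frac{\sigma_{j-1}^2}{a_j^3}\quad(j\ge1).
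\]
We claim that $M_j=(3^jW_j)^\theta\,1_{\mathcal{E}_j}$ is a supermartingale for $\theta=1/40$.

Condition on $a_1,\dots,a_j$, and assume $\mathcal{E}_j$. Both terms of $W_j$ scale as an inverse length, so we may rescale to $a_j=1$. Then $a=a_{j+1}$ has density $a^{-2}$ on $(1,\infty)$. Write $\sigma=\sigma_{j-1}$, and let $\Phi=\phi_j*\phi_j$, which is an even probability density. Expanding the square gives
\begin{equation}\label{energy}
3Q_{j+1}=Q_j+\tfrac13\big(4\Phi(a)+2\Phi(2a)\big).
\end{equation}
The density of $a$ is at most $1$, so $\Ex\Phi(a)\le1/2$ and $\Ex\Phi(2a)\le1/4$. Also $\sigma_j^2=\sigma^2+2/3$ and $\Ex a^{-3}=1/4$. Therefore
\begin{equation}\label{drift}
\Ex[3W_{j+1}]\le Q_j+\tfrac56+\tfrac34\big(\sigma^2+\tfrac23\big)=W_j+b,\qquad b=\tfrac43-\tfrac14\sigma^2 .
\end{equation}

Since $\phi_{j+1}(0)\ge\phi_{j-1}(a-1)/9$, the event $\mathcal{E}_{j+1}$ fails with probability at least
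\[
\kappa=\int_0^\infty\frac{1_{\{\phi_{j-1}(u)>0\}}}{(1+u)^2}\,du .
\]
Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\frac1{4(1+\sigma)^2}\le\Big(\int_0^\infty\frac{\phi_{j-1}(u)}{1+u}\,du\Big)^2\le\frac{Q_{j-1}}2\,\kappa .
\]
By \eqref{energy} at the previous step, $Q_{j-1}\le3Q_j\le3W_j$. Hence $\kappa\ge1/(6(1+\sigma)^2W_j)$. Combining this with \eqref{drift} by H\"older's inequality,
\[
\Ex\big[(3W_{j+1})^\theta1_{\mathcal{E}_{j+1}}\big]\le(W_j+b)^\theta(1-\kappa)^{1-\theta}
\le W_j^\theta\exp\Big(\frac{\theta b(1+\sigma)^2-(1-\theta)/6}{(1+\sigma)^2W_j}\Big).
\]
If $b>0$, then $b(1+\sigma)^2\le\frac12(\frac{16}3-\sigma^2)(1+\sigma^2)\le\frac12(\frac{19}{6})^2<6$. Since $6\theta<(1-\theta)/6$, the exponent is negative in all cases. This proves the claim.

In the original units $W_1\le1/\eta+1$, so $\Ex M_j=O_\eta(1)$ for all $j$. The density $\phi_j$ vanishes outside $[-(j+1)a_j,(j+1)a_j]$, so $W_j\ge Q_j\ge1/(2(j+1)a_j)$. Put $L=\log(y/y_0)$ and $j=\lfloor0.95L\rfloor+1$. As $0.95\log3>1.043$, Markov's inequality gives
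\[
\Pr(\mathcal{E}_j\text{ and }a_j\le y)\ll_\eta\big((j+1)\,y\,3^{-j}\big)^\theta\ll y_0^\theta\exp(-L/1000).
\]
The number of points in $(y_0,y]$ is Poisson with mean $L$, so Chernoff's bound gives $\Pr(a_j>y)\le\exp(-L/800)$. Adding the two estimates proves the lemma.
\end{proof}

Using Lemma~\ref{hit} along a peeling, we obtain a Maier--Tenenbaum theorem for cycle spaces.

\begin{lem}\label{divisors}
Let $\Gamma$ have a peeling of length $\ell$, and put $\delta=4000^{-\ell-1}$. Fix a nonempty open set $U\subset Z(\Gamma)$ and an integer $J\ge1$. All but $O_{\Gamma,U,J}(x(\log x)^{-\delta})$ integers $n\le x$ have a squarefree divisor $wP_1\cdots P_J$ with the following properties:
\begin{itemize}
\item there are unit circulations $z_p$, for $p\mid w$, such that $\sum_{p\mid w}z_p\log p\in U$;
\item each $P_j$ is a prime with $P_j\ge(2w)^J$.
\end{itemize}
\end{lem}
\begin{proof}
Let $x$ be large, $T=\log\log x$, and $y_i=(\log x)^{4000^i\delta}$ for $0\le i\le\ell$. Fix $\alpha_0\in U$ and linear right inverses $\iota_i:\mathbb{R}^{k_i}\to Z_{i-1}$ of the maps $\pi_i$. Choose $\eta>0$ so that the closed ball of radius $\eta(1+\sum_i\|\iota_i\|)$ about $\alpha_0$ lies in $U$.

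We first work with $\mathcal{A}$. Round $i$ starts with a vector $\alpha_{i-1}\in Z_{i-1}$ of norm $O(Ty_{i-1})$, determined by the points up to $y_{i-1}$. It uses the points in $(y_{i-1}^2,y_i]$, which are independent of $\alpha_{i-1}$. The round succeeds if there are at most $2T$ such points, and every coordinate of $\pi_i\alpha_{i-1}$ is within $\eta$ of some signed sum of them.

The number of these points is Poisson with mean at most $T/2$, so it exceeds $2T$ with probability at most $1/\log x$. The coordinates of $\pi_i\alpha_{i-1}$ are $o(y_{i-1}^2)$. By Lemma~\ref{hit}, each is missed with probability
\[
O\big(y_{i-1}^2\,y_i^{-1/1000}\big)=O\big(y_{i-1}^{-2}\big)=O\big((\log x)^{-\delta}\big).
\]

In a successful round, choose one signed sum for each coordinate by a fixed rule. Each point $a$ then has a vector of coefficients in $\{0,\pm1\}^{k_i}$, which we lift to a unit circulation $z_a\in Z_{i-1}$. Put
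\[
\alpha'=\alpha_{i-1}-\sum_a a\,z_a,\qquad \alpha_i=\alpha'-\iota_i\pi_i\alpha' .
\]
Then $\|\pi_i\alpha'\|\le\eta$, and $\alpha_i\in Z_i$ has norm $O(Ty_i)$, so the next round can start. If all rounds succeed, then $\alpha_\ell=0$, and the sum over all points used satisfies
\begin{equation}\label{close}
\Big\|\alpha_0-\sum_a a\,z_a\Big\|\le\eta\sum_i\|\iota_i\| .
\end{equation}

We discard two more events. The interval $((\log x)^{1/4},(\log x)^{1/2}]$ contains fewer than $J$ points with probability $O(T^J(\log x)^{-1/4})$. Two points above $y_0$ lie in a common $I_p$ with probability $O(\exp(-y_0))$.

Now replace each point $a$ used in the rounds by the prime $p$ with $a\in I_p$, and let $w$ be the product of these primes. Replacing $a$ by $\log p$ changes the sum in \eqref{close} by $O(T/y_0)<\eta$, so the new sum lies in $U$. Take $P_1,\dots,P_J$ to be the primes attached to $J$ points of $((\log x)^{1/4},(\log x)^{1/2}]$. Since $\log w=O(Ty_\ell)=o((\log x)^{1/4})$, they are at least $(2w)^J$.

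All these primes are distinct and below $\exp(2\sqrt{\log x})$. So in the independent model, the required divisor exists among such primes with probability $1-O((\log x)^{-\delta})$. Theorem~\ref{primes}(a), with $u=\frac12\sqrt{\log x}$, transfers this to the integers up to $x$.
\end{proof}

These lemmas combine to give the main result.

\begin{thm}\label{main}
For every network $\cN$ there is a computable nonempty finite set $\cB$ of positive integers with the following properties.
\begin{itemize}
\item[(a)] Every good $n\ge D$ is a multiple of an element of $\cB$.
\item[(b)] Among the multiples $n\le x$ of elements of $\cB$, all but $O_{\cN}(x(\log x)^{-\delta})$ are good. One may take $\delta=(2|E|)^{-46}$. If $G$ is planar, one may also take the absolute constant $\delta=4000^{-5}$.
\end{itemize}
In particular, the good integers have the positive rational density
\[
\varrho(\cN)=\sum_{\emptyset\ne\cB'\subseteq\cB}\frac{(-1)^{|\cB'|+1}}{\operatorname{lcm}\cB'} .
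\]
\end{thm}
\begin{proof}
Take $\cB$ from Lemma~\ref{finite}. Part (a) is Lemma~\ref{necessary}.

For (b), fix $m\in\cB$ and a witness $(r,g)$ for $m$, with denominators $q_e$ and saturated set $F$. Let $\Gamma=H-F$ and
\[
U=\{\alpha\in Z(\Gamma):\ q_e^2\,r_e\exp(\alpha_e)<d_e\ \text{ for all }e\in K\setminus F\}.
\]
This open set contains $\log(g/r)$. Choose $J\ge|E|$ with $2^J\ge\prod_{e\in K}\hgt(r_e)$.

Suppose that $n=mn'\ge D$, where $n'$ has a divisor as in Lemma~\ref{divisors}. Extend the $z_p$ by zero on $F$, and put
\[
\rho=r\prod_{p\mid w}p^{\,z_p}.
\]
This is a rational multiplicative flow of value $D$ on $H$. Since $w\mid n'$ and the $z_p$ are unit, $n\rho_e$ is an integer multiple of $mr_e$. Its denominator therefore divides $q_e$, and
\[
\hgt(n\rho_e)\le q_e^2\,n\rho_e\le nd_e .
\]
The last inequality holds outside $F$ by the definition of $U$, and on $F$ because $\rho_e=r_e=g_e$. Moreover $\prod_{e\in K}\hgt(\rho_e)\le2^Jw^{|E|}\le P_j$ for every $j$. By Lemma~\ref{lift}, $n$ is good.

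Thus only $O(x(\log x)^{-4000^{-\ell-1}})$ multiples of $m$ up to $x$ are not good, where $\ell$ is the length of a peeling of $\Gamma$. The graph $\Gamma$ is a minor of $G$, and it has no loops because each of its edges lies in a cut of $H$. Lemma~\ref{peel} gives $\ell\le1+\log_{6/5}|E|$, and $\ell\le4$ if $G$ is planar. Since $\log_{6/5}4000<46$ and $4000^2<2^{46}$, summing over $m\in\cB$ proves (b). The density formula follows by inclusion--exclusion.
\end{proof}

We have not tried to optimize the numerical constants.

\section{Sharpness of the local-global theorem}\label{sharp}

We first show that the set $\cB$ cannot be replaced by a single modulus.

\begin{thm}\label{realize}
For every nonempty finite set $\cB$ of squarefree positive integers, there is a network such that an integer $n\ge2$ is good if and only if it is a multiple of an element of $\cB$.
\end{thm}
\begin{proof}
For an integer $b\ge2$, define $\cN_b$ on the vertices $s,u,v,t$. It has two edges $su$ and two edges $vt$ of capacity $2$, edges $sv$ and $ut$ of capacity $4b^2$, and an edge $uv$ of capacity $b^2-1$. The cuts of $n\cN_b$ around $s$ and around $t$ both have capacity $16b^2n^3$. The other two have capacities $16b^4(b^2-1)n^3$ and $16(b^2-1)n^5$, which are larger for $n\ge2$.

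A quantum flow attaining the min-cut must therefore fill every edge at $s$ and at $t$. Conservation then holds exactly when $uv$ carries $n/b^2$. This fraction has height $nb^2/\gcd(n,b^2)^2$, which is at most $n(b^2-1)$ if and only if $\gcd(n,b)>1$.

If networks are joined by identifying their sources and their sinks, then both $QMF$ and $QMC$ multiply. So $n$ is good for the union exactly when it is good for every part. If $1\in\cB$, take a single edge. Otherwise, join the networks $\cN_b$, where $b$ ranges over the products formed by choosing one prime factor from each element of $\cB$. As these elements are squarefree, $n$ is coprime to some such $b$ exactly when none of them divides $n$.
\end{proof}

Next, the exceptional set can be infinite. Consider the three-vertex network of the introduction, for which $QMC(n\cN)=9n^2$. The flows $r=(3,3,3,3)$ and $g=(3,3,\frac{19}{10},\frac{90}{19})$ form a witness for $1$, so almost all $n$ are good.

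Suppose that a quantum flow of value $9n^2$ carries $a$ and $b$ on the last two edges. Then $ab=9n^2$ and $\hgt(a)\hgt(b)\le10n^2$, so $a$ and $b$ are integers by \eqref{height}. Hence $n$ is good exactly when $9n^2=ab$ in positive integers $a\le2n$ and $b\le5n$. Writing $b/(3n)$ in lowest terms, this says that $3n$ has two divisors with ratio in $[3/2,5/3]$. It fails for every prime $n>5$. The good set has density one and infinite complement, so it is not eventually periodic.

Finally, the uniform exponent for planar networks does not extend to all networks.

\begin{thm}\label{girth}
For every integer $\gamma\ge6$ there is a network with $O(2^\gamma)$ edges for which every positive integer is admissible, but for all large $x$ at least $x(\log x)^{-6/\gamma}$ integers $n\le x$ are not good.
\end{thm}
\begin{proof}
By Erd\H{o}s and Sachs \cite{ES}, there is a connected cubic graph $\Gamma$ of girth at least $\gamma$ with $\nu=O(2^\gamma)$ vertices. Its cycle rank is $k=\nu/2+1$. Let $\Delta$ be its set of unit circulations. For every subspace $S\subseteq Z(\Gamma)$,
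\begin{equation}\label{few}
|\Delta\cap S|\le A\,2^{\dim S},\qquad A=2^{2k/\gamma}.
\end{equation}
Indeed, the integer points of $S$ have at most $2^{\dim S}$ reductions modulo $2$, and the reduction of a unit circulation determines its support. Since $\Gamma$ is cubic, this support is a union of at most $\nu/\gamma$ vertex-disjoint cycles, each of which can be traversed in two directions.

\emph{Step 1: the network.} Choose $\alpha\in Z(\Gamma)$ outside the finitely many proper subspaces spanned by subsets of $\Delta$. Let $M$ be a large prime. The vertices of the network are $s$, $t$, the vertices of $\Gamma$, and one vertex for each edge of $\Gamma$. Its edges form three layers:
\begin{itemize}
\item three edges of capacity $M$ from $s$ to each vertex of $\Gamma$;
\item for each oriented edge $e=(u,v)$ of $\Gamma$, an edge from $u$ to $e$ of capacity $\lfloor M\exp(\alpha_e)\rfloor+1$, and an edge from $v$ to $e$ of capacity $\lfloor M\exp(-\alpha_e)\rfloor+1$;
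\item two edges of capacity $M$ from each $e$ to $t$.
\end{itemize}
The constant $1$ is a unit flow of value $3\nu$, and each layer is a cut with $3\nu$ edges. So $c=3\nu$, and the network is its own core. Let $r$ be the constant $M$. Let $g$ equal $M$ on the outer layers and $M\exp(\pm\alpha_e)$ on the middle layer. Both are multiplicative flows of value $M^c$. Since $g\le d$, we have $D=M^c$, and $(r,g)$ is a witness for every $n$.

\emph{Step 2: a necessary condition.} Let $n\ge D$ be good, squarefree and coprime to $M$. An optimal flow equals $nM$ on the outer layers. On the middle layer it therefore equals $nM\xi_e^{\pm1}$, where $\xi$ is rational and $\log\xi\in Z(\Gamma)$. The capacities give $\xi_e^{\pm1}\le\exp(\pm\alpha_e)+1/M$, so $\|\log\xi-\alpha\|=O_\alpha(1/M)$.

For large $M$, each middle edge thus carries more than a quarter of its capacity. By \eqref{height}, the numbers $nM\xi_e^{\pm1}$ are integers. Hence $z_p=v_p(\xi)$ lies in $\Delta$ for $p\mid nM$, and it vanishes for all other $p$.

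Let $S$ be the span of the $z_p$ with $p\mid n$. The distance from $\alpha-z_M\log M$ to $S$ is $O_\alpha(1/M)$. If $S$ were proper, this distance would be a positive constant when $z_M\in S$, and it would tend to infinity with $M$ otherwise. There are finitely many pairs $(S,z_M)$, so we can fix $M$, independently of $n$, large enough to force $S=Z(\Gamma)$. With a constant $C_0$, we have shown:
\begin{equation}\label{span}
\text{there are $z_p\in\Delta$, for $p\mid n$, that span $Z(\Gamma)$ and satisfy }\Big\|\sum_{p\mid n}z_p\log p\Big\|\le C_0 .
\end{equation}

\emph{Step 3: integers violating \eqref{span}.} Put $\epsilon=5/\gamma$ and $T=\log\log x$. Let $\mathcal{P}$ be the set of primes with $\epsilon T<\log\log p\le T-2\log T$. Form a random squarefree integer $m$ by including each $p\in\mathcal{P}$ independently with probability $1/(p+1)$. Then
\[
\Pr(m)=\frac1{m\Sigma},\qquad \Sigma=\prod_{p\in\mathcal{P}}\Big(1+\frac1p\Big)\asymp\frac{(\log x)^{1-\epsilon}}{T^2}.
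\]
Call $m$ regular if, for each $p\in\mathcal{P}$, it has at most $\log\log p$ prime factors up to $p$. This count has mean $\log\log p-\epsilon T+O(1)$ and variance $O(T)$. By Kolmogorov's maximal inequality, $m$ is regular with probability $1-o(1)$. A regular $m$ has at most $T$ prime factors, so $m\le x^{1/T}$.

Suppose that a regular $m$ satisfies \eqref{span} in place of $n$. Scan its prime factors in decreasing order, and call $p$ a pivot if $z_p$ is outside the span of the earlier vectors. There are $k$ pivots $p_1>\dots>p_k$. Put $m'=m/(p_1\cdots p_k)$ and $\tau_j=\lceil\log\log p_j\rceil\in[\epsilon T,T]$. Let $\omega_j$ be the number of prime factors of $m'$ below $p_j$, so that $\omega_j\le\tau_j$.

For fixed $m'$, there are $O(T^{2k})$ choices for the $\tau_j$, the $\omega_j$ and the pivot vectors. A prime factor of $m'$ that lies below exactly $j$ pivots has its vector in the span of the first $j$ pivot vectors. By \eqref{few}, the vectors $z_p$ with $p\mid m'$ can then be chosen in at most
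\[
A^T\,2^{\omega_1+\dots+\omega_k}\le A^T\,2^{\tau_1+\dots+\tau_k}
\]
ways. Once they are chosen, \eqref{span} confines each $\log p_j$ to an interval of bounded length, because the pivot vectors form a basis. By Mertens' estimate, the sum of $(\log p)/p$ over such a range is $O(1)$. So the possible values of $p_j$ have reciprocal sum $O(\exp(-\tau_j))$.

We now sum over $m'$, using $\Pr(m)=\Pr(m')/(p_1\cdots p_k)$. The probability that $m$ is regular and satisfies \eqref{span} is
\[
\ll T^{2k}A^T\exp\big(-(1-\log2)k\epsilon T\big)=T^{2k}\exp\Big(\frac{kT}{\gamma}(7\log2-5)\Big)=o(1).
\]
Hence the regular $m$ that violate \eqref{span} have $\sum1/m\ge\Sigma/2$ for large $x$.

For such $m$ and a prime $P\in(\sqrt x,x/m]$, the integer $n=mP$ also violates \eqref{span}. Indeed, $z_P\ne0$ would make the norm at least $\log P-\log m>C_0$, and $z_P=0$ would give \eqref{span} for $m$. These integers $n$ are distinct, squarefree, coprime to $M$ and larger than $D$, so none is good. Their number is
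\[
\gg\frac{x}{\log x}\,\Sigma\gg\frac{x}{(\log x)^{5/\gamma}\,T^2},
\]
which exceeds $x(\log x)^{-6/\gamma}$ for large $x$.
\end{proof}

\section{Operational meaning of the local-global theorem}\label{op}

A \emph{routing} in $n\cN$ is a list of paths from $s$ to $t$, each with a positive integer dimension, such that the dimensions of the paths through each edge $e$ have product at most $nd_e$. Teleporting along the paths transmits a system whose dimension is the product of all path dimensions.

Every routing defines a quantum flow of that value. Conversely, a quantum flow $f$ attaining the min-cut yields a routing of the same value, by decomposing each $v_p(f)$ into paths and cycles \cite[Section 4]{Yu}. So $n$ is good exactly when routing attains the min-cut, and $\varrho(\cN)$ is the limiting probability of this event for a random ancilla dimension.

Among large dimensions, the primes are the hardest to use.

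\begin{thm}\label{prime}
If a prime $p>\max(D,\max_ed_e)$ is good, then every $n\ge p$ is good. Consequently, the number of admissible $n\le x$ that are not good is either bounded or $\gg_{\cN}x/\log x$.
\end{thm}
\begin{proof}
Let $f$ be a quantum flow of $p\cN$ of value $p^cD$, and put $h=v_p(f)$. Since $p^{|h_e|}\le\hgt(f_e)<p^2$, this is a unit flow of value $c$. The flow $f'=(n/p)^hf$ has value $n^cD$, and
\[
\hgt(f'_e)\le n^{|h_e|}\hgt(p^{-h_e}f_e)=(n/p)^{|h_e|}\hgt(f_e)\le nd_e .
\]
So $n$ is good. For the second statement, apply the first to $m\cN$ for each $m\in\cB$. Either all large multiples of $m$ are good, or $mp$ is not good for any large prime $p$.
\end{proof}

We can now describe the convergence of the ratio of max-flow to min-cut. The upper bound below is the rounding argument of \cite{Yu}.

\begin{Cor}
For every network, the relative loss $1-QMF(n\cN)/QMC(n\cN)$ vanishes on a set of density $\varrho(\cN)$, and it is $\Theta_{\cN}(1/n)$ for all other $n$.
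\end{Cor}
\begin{proof}
The density is given by Theorem~\ref{main}. Suppose that $n$ is not good, and orient a minimum cut of $n\cN$ forward. Every quantum flow $f$ has $f_e\ne nd_e$ on some edge of this cut. The numerator of $f_e$ is then at most $nd_e-1$, so the loss is at least $1/(n\max_ed_e)$.

For the upper bound, fix a good $m\ge D$. Multiplying an optimal flow by $j^h$, where $h$ is a unit flow of value $c$, shows that $jm$ is good for all $j\ge1$. For $n\ge m$, taking $j=\lfloor n/m\rfloor$ gives $QMF(n\cN)\ge(n-m)^cD$. So the loss is at most $cm/n$.
\end{proof}

\section{Conclusion}

Up to a set of density zero, the ancilla dimensions at which teleportation attains the quantum min-cut are the multiples of a computable finite set. The exceptions are governed by the way the prime factors of $n$ can be sent around the cycles of the network. By Theorems~\ref{main} and~\ref{girth}, the best exponent $\delta$ valid for all networks with at most $N$ edges lies between $(2N)^{-46}$ and $O(1/\log N)$. We have not determined its true order. We also do not know whether the uniform exponent for planar networks extends to every class of graphs that excludes a fixed minor.

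\end{document}
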